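\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Problem}{Problem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bF}{\mathbb{F}}

\title{Nash Equilibrium Seeking for Games in Coupled Second-order Systems: Which Players Need Velocity Measurement?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when second-order players coupled by unknown velocity-dependent forces can reach a Nash equilibrium from every initial condition, although some or all of them lack velocity sensors. The game is monotone, has twice continuously differentiable costs and admits an equilibrium. Measurements are exact, input gains are positive definite with a known bound on their conditioning, and strategies are finite-dimensional and locally bounded. Let the force on player $i$ grow with the vector $\bs$ of unmeasured speeds at most like a known continuous nondecreasing function $\Phi_i(\bs)$. Let $\kappa$ be the lower limit of $\max_i\Phi_i(\bs)/s_i^2$ as all these speeds tend to infinity. If the players without sensors have actions of dimension at least two, Nash equilibrium seeking is possible if and only if $\kappa<\infty$. If, in addition, the remaining data grow polynomially, it is possible without singular gains if and only if $\kappa=0$. Sufficiency is obtained with a decentralized, time-varying filter-based strategy, while necessity holds even for centralized strategies that know the game. For pairwise power-law bounds and actions of any dimension, a set of sensors suffices exactly when it meets every coupling cycle whose exponents have geometric mean above two. For Lipschitz games, the results extend to undirected connected communication networks.
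\end{abstract}

\section{Introduction}

Strategies that steer physical players to a Nash equilibrium commonly feed back the players' velocities. This is the case for the multi-integrator dynamics in \cite{RP}. It is also the case for the recent design in \cite{Wen}, which treats nonlinear players with known models. Since velocity sensors may be costly or absent, Ye, Yin and Yin \cite{YYY} replaced them by an observer or a high-pass filter. They proved convergence for exact double integrators in strongly monotone games with globally Lipschitz gradients.

The systems that motivate \cite{YYY} are robots, ships and spacecraft. Such players are subject to poorly known forces that depend on their own velocities and, through wakes or shared loads, on those of the others. The velocities are then missing both from the feedback and from the prediction of the forces. \textbf{It is therefore natural to ask when velocity measurement can be given up and, when it cannot, which players must keep it.}

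Partial answers are available for a single system. Mazenc, Praly and Dayawansa \cite{MPD} showed that $\ddot x=\dot x^p+u$, for integers $p>2$, cannot be globally stabilized by continuous dynamic position feedback, because the velocity can escape while the position hardly moves. Powers below two can be handled by homogeneous designs \cite{APA}. For Lagrangian systems, global tracking designs exploit the structure of the quadratic Coriolis terms \cite{Zhang,Loria}. In \cite{DSB}, a model-free funnel controller with one filter was obtained for a constant input gain and at most linear growth in the velocity. Related designs appear in \cite{SB,Gk}. To our knowledge, no necessary and sufficient condition has been published for coupled systems. The contributions of this paper are the following.
\begin{enumerate}
\item For an arbitrary continuous nondecreasing bound on the forces, we identify one number $\kappa$ that decides the problem when the unmeasured velocities have dimension at least two. Global Nash equilibrium seeking is possible exactly when $\kappa<\infty$. For polynomially growing data, it is possible without singular gains exactly when $\kappa=0$. In both cases, a decentralized strategy succeeds whenever any strategy does.
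\item For pairwise power-law bounds, we characterize the sufficient sets of sensors in every dimension, including the scalar setting of \cite{YYY}. An individual coupling may have arbitrarily high degree, since only the geometric means along cycles matter.
\item The proposed strategies need neither strong monotonicity nor a global Lipschitz constant, and their tuning does not involve the game. For globally Lipschitz gradients, a version for communication networks is also given.
\end{enumerate}

Several tools are borrowed. Barrier gains come from funnel control \cite{IRS,BLR}, and a filter nested between two barriers is used in \cite{DSB}. The game is handled by Tikhonov regularization \cite{CPS}. Bounding a velocity through the position and the acceleration, and the failure of such bounds for rotating motions, belong to the Bernstein--Nagumo--Hartman theory \cite{Hartman}. Cycle conditions are familiar from sufficient small-gain theorems \cite{DRW}. The obstruction by finite escape is that of \cite{MPD}. What is added here is a decentralized speed estimate and two constructions of collective escape that match it.

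Section \ref{sec:prob} states the problem, and Section \ref{sec:main} proves sufficiency and necessity. Section \ref{sec:net} treats communication networks. An example and conclusions follow in Sections \ref{sec:ex} and \ref{sec:con}.

\section{Problem Formulation}\label{sec:prob}

Player $i\in\mathbb{N}=\{1,\dots,N\}$ has an action $x_i\in\mathbb{R}^{n_i}$, a cost $f_i(\bx)$ and the dynamics
\begin{equation}\label{plant}
\dot x_i=v_i,\qquad \dot v_i=B_i(x_i)u_i+g_i(t,\bx,\bv).
\end{equation}
Bold letters denote stacked vectors, norms are Euclidean, and inequalities between vectors are componentwise. Let $\cP_i=\nabla_{x_i}f_i$, and let $\cP$ be the stack of the $\cP_i$.

The players in a set $\bS$, which may be empty, measure their velocities. Those in $\bF=\mathbb{N}\setminus\bS\neq\emptyset$ do not. We write $\bv_{\bS}$ for the measured velocities and $\bs(\bv)=(\|v_j\|)_{j\in\bF}$ for the unmeasured speeds.

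\begin{Assumption}\label{A1}
Each $f_i$ is $C^2$, the map $\cP$ has a zero, and $(\bx-\mathbf{y})^T(\cP(\bx)-\cP(\mathbf{y}))\ge0$ for all $\bx,\mathbf{y}$.
\end{Assumption}

Each $f_i$ is then convex in $x_i$, and the Nash equilibria are the zeros of $\cP$. They form a closed convex set, whose point of least norm is denoted by $\bx^*$.

\begin{Assumption}\label{A2}
Each $B_i$ is $C^1$. For an unknown $b>0$ and a known $\beta\ge1$, we have $w^TB_i(x_i)w\ge b\|w\|^2$ and $\|B_i(x_i)\|\le\beta b$ for all $x_i,w$.
\end{Assumption}

\begin{Assumption}\label{A3}
Each $g_i$ is measurable in $t$ and continuous in $(\bx,\bv)$, and
\begin{equation}\label{env}
\begin{aligned}
\|g_i\|&\le\gamma(\|\bx\|+\|\bv_{\bS}\|)+\Phi_i(\bs(\bv)),&&i\in\bF,\\
\|g_i\|&\le\gamma(\|\bx\|+\|\bv\|),&&i\in\bS.
\end{aligned}
\end{equation}
Here $\gamma\ge0$ is an unknown nondecreasing function. The functions $\Phi_i\ge0$ are known, continuous and nondecreasing in each argument.
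\end{Assumption}

The next assumption is used only where it is mentioned.

\begin{Assumption}\label{A4}
The function $\gamma$ and the first derivatives of $\cP$ and $B_i$ have polynomial growth, with unknown degrees and coefficients.
\end{Assumption}

A \emph{strategy} is a finite-dimensional system
\begin{equation}\label{strat}
\dot\xi=\mathcal{X}(t,\xi,\bx,\bv_{\bS}),\qquad \mathbf{u}=\mathcal{U}(t,\xi,\bx,\bv_{\bS}),
\end{equation}
with $\xi(0)$ determined by $\bx(0)$ and $\bv_{\bS}(0)$. The maps $\mathcal{X},\mathcal{U}$ are locally bounded on a domain that is open relative to $\{t\ge0\}$ and contains the initial points. They may be discontinuous and may depend on the game, but not on the $g_i$.

The strategy is \emph{nonsingular} if, for an open set $\Xi$, its domain consists of all $t\ge0$, all $\xi\in\Xi$ and all values of $(\bx,\bv_{\bS})$. The strategies in \cite{YYY} are nonsingular, whereas funnel controllers are not. Solutions are understood in the sense of Carath\'eodory.

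\begin{Problem}\label{P1}
Given $\bS$, $\Phi$ and $\beta$, find a strategy with the following property. For all data satisfying Assumptions \ref{A1}--\ref{A3} and all $\bx(0),\bv(0)$, the closed loop has a solution. Moreover, along every maximal solution, time extends to infinity, $\bx(t)$ tends to a Nash equilibrium and $\bv(t)\to0$.
\end{Problem}

The answer will be expressed through
\begin{equation}\label{kappa}
\kappa=\lim_{m\to\infty}\ \inf_{\bs\ge m\mathbf{1}}\ \max_{i\in\bF}\frac{\Phi_i(\bs)}{s_i^2}\in[0,\infty].
\end{equation}
The limit exists because the infimum is nondecreasing in $m$.

\begin{Remark}
The speeds in \eqref{kappa} may grow at very different rates, so $\kappa<\infty$ does not require quadratic growth of $\Phi$. The model of \cite{YYY} has $\Phi=0$ and $\kappa=0$. Fully actuated robots with uniformly positive definite, bounded inertia and the usual quadratic Coriolis bound have $\Phi_i=as_i^2$ and $\kappa=a$.
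\end{Remark}

\section{Main Results}\label{sec:main}

We first construct a strategy for $\kappa<\infty$ and remove its singularities for $\kappa=0$. We then prove the converse statements and apply the results to the placement of sensors.

\subsection{A filter-based Nash equilibrium seeking strategy}

Let $\epsilon(t)=(1+t)^{-1/2}$ and $\rho_0>0$. Player $i$ generates a reference $r_i$ and a tolerance $\rho_i$ by
\begin{equation}\label{ref}
\begin{aligned}
\dot r_i&=-\cP_i(\bx)-\epsilon(t)r_i,&r_i(0)&=x_i(0),\\
\dot\theta_i&=\sqrt{1+\|\cP_i(\bx)\|^2},&\theta_i(0)&=1,\\
\rho_i&=\rho_0/\theta_i^2.
\end{aligned}
\end{equation}
Define $\eta_i=(x_i-r_i)/\rho_i$. The gain is a smooth function $h(z)=\bar h(\|z\|)$, defined on the open unit ball or on the whole space, such that
\begin{equation}\label{hprop}
\bar h\ge1,\qquad 0\le\bar h'\le2\bar h^2.
\end{equation}
We also require that $G(z)=\int_0^{\|z\|}\bar h(\tau)d\tau$ have compact sublevel sets. The barrier $h(z)=1/(1-\|z\|^2)$ has these properties. Note that $G(z)\le h(z)\|z\|$.

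A player $i\in\bF$ applies
\begin{equation}\label{free}
\begin{aligned}
u_i&=-h(\eta_i)(\eta_i+y_i),&y_i&=h(\chi_i)\chi_i,\\
\chi_i&=h(\eta_i)^2(\eta_i-\zeta_i)/\rho_i,&\dot\zeta_i&=y_i,
\end{aligned}
\end{equation}
with $\zeta_i(0)=0$. Thus $y_i$ is the output of a high-pass filter, as in \cite{YYY}, but the cut-off frequency now depends on the errors.

A player $i\in\bS$ applies a law of the standard funnel type \cite{BLR},
\begin{equation}\label{sens}
u_i=-h(\chi_i)\chi_i,\qquad
\chi_i=\frac{v_i-\dot r_i+\rho_ih(\eta_i)\eta_i}{A_i\rho_i}.
\end{equation}
The stored constant $A_i=1+\|v_i(0)-\dot r_i(0)\|/\rho_0$ ensures that $\|\chi_i(0)\|<1$. Player $i$ uses only $x_i$, the value $\cP_i(\bx)$ and, if $i\in\bS$, its own velocity.

Fix the data, $h$, $\rho_0$ and a maximal solution on $[0,T)$. Such a solution exists by Carath\'eodory's theorem. In the next three lemmas, $t_1<T$ and $\Lambda\ge1$ are such that
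\begin{equation}\label{Lam}
\|\eta_i\|\le\Lambda,\quad\|\chi_i\|\le\Lambda\quad\text{on }[0,t_1],\quad i\in\mathbb{N}.
\end{equation}
The symbol $C$ denotes finite constants that may depend on the fixed data, the initial condition and $\Lambda$, but not on $t_1$.

Each $C$ is formed by sums, products and square roots of $\Lambda$, fixed numbers, and bounds for $\cP$, $D\cP$, $DB_i$ and $\gamma$ on balls whose radius is an earlier $C$. Consequently, \emph{under Assumption \ref{A4}, every $C$ is bounded by a polynomial in $\Lambda$.} Differential inequalities are meant almost everywhere.

\begin{Lemma}\label{L1}
Under Assumption \ref{A1}, on $[0,t_1]$,
\begin{equation}\label{refb}
\begin{aligned}
\|\bx\|+\|\br\|+\|\dot\br\|+|\dot\rho_i/\rho_i|&\le C,\\
\|\ddot\br\|+|\tfrac{d}{dt}(\dot\rho_i/\rho_i)|&\le C(1+\|\bv\|).
\end{aligned}
\end{equation}
If \eqref{Lam} holds on $[0,\infty)$, then $\br\to\bx^*$, $\dot\br\to0$ and $\rho_i\to0$.
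\end{Lemma}
\begin{IEEEproof}
For $\epsilon>0$, the continuous and strongly monotone map $\cP+\epsilon I$ has a unique zero $\bq_\epsilon$. Put $R_*=\|\bx^*\|$. Monotonicity gives $(\bq_\epsilon-\bx^*)^T\bq_\epsilon\le0$, so that $\|\bq_\epsilon\|\le R_*$. Every cluster point as $\epsilon\to0$ is therefore a zero of $\cP$ of norm at most $R_*$, and hence $\bq_\epsilon\to\bx^*$. Monotonicity also gives
\[
\epsilon\|\bq_\epsilon-\bq_\delta\|^2\le(\delta-\epsilon)(\bq_\epsilon-\bq_\delta)^T\bq_\delta .
\]
Thus $\bq(t)=\bq_{\epsilon(t)}$ is locally Lipschitz, with $\|\dot\bq\|\le R_*\epsilon^2/2$.

Let $V=\frac12\|\br-\bq\|^2$. Since $\cP(\bq)=-\epsilon\bq$,
\[
\dot V=-(\br-\bq)^T(\cP(\bx)-\cP(\bq))-2\epsilon V-(\br-\bq)^T\dot\bq .
\]
By monotonicity, the first term is at most
\[
(\bx-\br)^T(\cP(\bx)-\cP(\bq))\le\Lambda(1+R_*)\sum_i\rho_i\dot\theta_i .
\]
Young's inequality applied to the last term yields
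\begin{equation}\label{Vref}
\dot V\le-\epsilon V+\Lambda(1+R_*)\sum_i\rho_i\dot\theta_i+\tfrac18R_*^2\epsilon^3 .
\end{equation}
We have $\int\rho_i\dot\theta_i\,dt\le\rho_0$, and $\epsilon^3$ is integrable. Hence $V\le C$, which bounds $\br$ and $\bx$. The rest of \eqref{refb} follows by differentiating \eqref{ref} and using $\dot\rho_i/\rho_i=-2\dot\theta_i/\theta_i$.

On $[0,\infty)$, inequality \eqref{Vref} and $\int\epsilon\,dt=\infty$ give $V\to0$. Moreover, $\theta_i\ge1+t$. Therefore $\rho_i\to0$, $\bx\to\bx^*$ and $\dot\br\to0$.
\end{IEEEproof}

The next lemma is the main estimate. A force of size $D$ can produce only a speed of order $\sqrt{\rho_0D}$, with a coefficient that does not depend on the game or the initial velocity.

\begin{Lemma}\label{L2}
Under Assumptions \ref{A1}--\ref{A3}, the following hold on $[0,t_1]$.

(a) For $i\in\bS$, $h(\eta_i)+\|\dot\eta_i\|+\|v_i\|\le C$.

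(b) Let $i\in\bF$, and suppose that $\|v_i\|\le\bar s$ and $\Phi_i(\bs(\bv))\le D$ on $[0,t_1]$. Then, with $C$ independent of $\bar s$ and $D$,
\begin{equation}\label{speed}
\|v_i\|\le C(1+\sqrt{\bar s})+6\sqrt{\beta\Lambda\rho_0D}.
\end{equation}
\end{Lemma}
\begin{IEEEproof}
We omit the index $i$ and write $H=h(\eta)$.

(a) By \eqref{sens}, $\dot\eta=A\chi-H\eta-(\dot\rho/\rho)\eta$. Hence $\frac{d}{dt}\|\eta\|\le C-H\|\eta\|$. Since $\eta(0)=0$ and $H\|\eta\|$ increases with $\|\eta\|$, we get $H\|\eta\|\le C$ and $H\le\max\{\bar h(1/2),2C\}$. This bounds $\dot\eta$, and then $v=\dot r+\rho\dot\eta+\dot\rho\eta$.

(b) Put $e=x-r$ and
\[
c=\dot r+(\dot\rho/\rho-1)e,\qquad \sigma=\eta-\zeta=\rho\chi/H^2 .
\]
Then $\|c\|\le C$, $\eta+\dot\eta=(v-c)/\rho$ and $y=\dot\eta-\dot\sigma$. Therefore
\[
u=-\frac H\rho(v-c)+H\dot\sigma .
\]
The last term is removed by the change of variable
\begin{equation}\label{wdef}
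w=v-HB\sigma=v-\rho B\chi/H,\qquad\|w-v\|\le C.
\end{equation}
Indeed, differentiation gives
\begin{equation}\label{wdot}
\begin{aligned}
\dot w&=-\frac H\rho B(w-c)+d,\\
d&=g-B^2\chi-\frac{\rho}{H^2}(\dot HB+H\dot B)\chi .
\end{aligned}
\end{equation}
By \eqref{hprop}, $\rho|\dot H|/H^2\le2\|\rho\dot\eta\|\le C(1+\|v\|)$. Also $\|\dot B\|\le C\|v\|$. Part (a) and Lemma \ref{L1} bound the term $\gamma$ in \eqref{env}. Hence
\[
\|d\|\le D':=D+C(1+\bar s).
\]

Let $\mu=1/(4\beta\Lambda\rho_0)$ and consider
\[
V=\|w\|-\mu e^Tw .
\]
Since $\mu\|e\|\le1/(4\beta)$, we have $\frac34\|w\|\le V\le\frac54\|w\|$. For $w\ne0$, set $p=w/\|w\|-\mu e$, so that $\|p\|\le\frac54$ and $\dot V=p^T\dot w-\mu\dot e^Tw$. Assumption \ref{A2} gives
\[
p^TB(w-c)\ge\tfrac34b\|w\|-\tfrac54\beta b\|c\|,
\]
which is nonnegative if $\|w\|\ge2\beta\|c\|$. Furthermore, $\|\dot e-w\|\le C$. Thus, for a suitable $C_1\ge\|w(0)\|$ of the type $C$,
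\[
\|w\|\ge C_1\quad\Longrightarrow\quad\dot V\le\tfrac54D'-\tfrac\mu2\|w\|^2 .
\]
Let $w_0=\max\{C_1,\sqrt{10\beta\Lambda\rho_0D'}\}$. Then $\dot V\le0$ whenever $V>\frac54w_0$. Therefore $V\le\frac54w_0$ and $\|w\|\le\frac53w_0$. Since $\frac53\sqrt{10}<6$, \eqref{speed} follows from \eqref{wdef}.
\end{IEEEproof}

\begin{Lemma}\label{L3}
Suppose that Assumptions \ref{A1}--\ref{A3} hold and that also $\|\bv\|\le\Lambda$ on $[0,t_1]$. Then, on this interval,
\[
G(\eta_i)+G(\chi_i)+\|\dot\eta_i\|\le C,\qquad i\in\mathbb{N},
\]
provided that $\Phi_i(\bs(\bv))\le\Lambda$ there for all $i\in\bF$.
\end{Lemma}
\begin{IEEEproof}
All $g_i$, as well as $\ddot\br$ and $\frac d{dt}(\dot\rho_i/\rho_i)$, are now bounded by $C$. For $i\in\bS$,
\[
A\rho\dot\chi=-h(\chi)B\chi+g-\ddot r+\tfrac d{dt}(\rho H\eta)-A\dot\rho\chi .
\]
Lemma \ref{L2}(a) gives $A\rho\frac d{dt}\|\chi\|\le C-bh(\chi)\|\chi\|$. Hence $h(\chi)\|\chi\|\le C$, and the claim follows for these players.

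For $i\in\bF$, let $\tilde w=w-c$. The quantities $\tilde w$, $d$ and $\dot c$ are bounded by $C$. By \eqref{wdef} and \eqref{wdot},
\begin{equation}\label{rel}
\begin{aligned}
\tfrac d{dt}\|\tilde w\|&\le-bH\|\tilde w\|/\rho+C,\\
\dot\eta&=-\eta+\tilde w/\rho+B\chi/H .
\end{aligned}
\end{equation}
The second line implies $\frac d{dt}G(\eta)\le-G(\eta)+H\|\tilde w\|/\rho+C$. Thus $W=G(\eta)+\|\tilde w\|/b$ satisfies $\dot W\le-W+C$, and $G(\eta)\le C$.

Next, $Q=\|\tilde w\|/\rho$ satisfies
\[
\rho\dot Q\le-bQ+C+|\dot\rho/\rho|\|\tilde w\|\le-bQ+C .
\]
Hence $Q\le C$, and $\|\dot\eta\|\le C$ by \eqref{rel}. Finally,
\[
\dot\chi=\Big(\frac{2\dot H}H-\frac{\dot\rho}\rho\Big)\chi+\frac{H^2}\rho(\dot\eta-h(\chi)\chi).
\]
By \eqref{hprop}, the first term has norm at most $CH\le C\rho_0H^2/\rho$. So $\frac d{dt}\|\chi\|\le(H^2/\rho)(C-h(\chi)\|\chi\|)$, which gives $G(\chi)\le h(\chi)\|\chi\|\le C$.
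\end{IEEEproof}

\begin{Theorem}\label{T1}
Suppose that Assumptions \ref{A1}--\ref{A3} hold and $\kappa<\infty$. Choose
\[
h(z)=\frac1{1-\|z\|^2},\qquad 36\beta\kappa\rho_0<1 .
\]
Then \eqref{ref}, \eqref{free} and \eqref{sens} solve Problem \ref{P1}. Moreover, $\bx(t)\to\bx^*$ and $\mathbf{u}$ is bounded on $[0,\infty)$.
\end{Theorem}
\begin{IEEEproof}
For this $h$, \eqref{Lam} holds with $\Lambda=1$ throughout $[0,T)$. Pick $\kappa'>\kappa$ with $36\beta\kappa'\rho_0<1$. By \eqref{kappa}, there are vectors $\bar\bs$ with arbitrarily large smallest entry such that $\Phi_i(\bar\bs)\le\kappa'\bar s_i^2$ for all $i\in\bF$. Choose one for which $\bar s_i>\|v_i(0)\|$ and
\begin{equation}\label{close}
C(1+\sqrt{\bar s_i})+6\sqrt{\beta\kappa'\rho_0}\,\bar s_i<\bar s_i,\qquad i\in\bF,
\end{equation}
where $C$ is the constant in \eqref{speed}.

Suppose that $t_1$ is the first time at which $\|v_i\|=\bar s_i$ for some $i\in\bF$. Up to that time, $\Phi_i(\bs(\bv))\le\kappa'\bar s_i^2$ because $\Phi_i$ is nondecreasing. Then \eqref{speed} and \eqref{close} give $\|v_i(t_1)\|<\bar s_i$, a contradiction. Together with Lemma \ref{L2}(a), this bounds $\bv$ on $[0,T)$.

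Lemma \ref{L3}, used with a larger $\Lambda$, now bounds $\dot\eta_i$ and keeps $\eta_i,\chi_i$ in a compact subset of the domain of $h$. Thus $\mathbf{u}$ and $\zeta_i$ are bounded, as are $\br$ and $\dot\theta_i$. If $T$ were finite, the solution would stay in a compact subset of the closed-loop domain, contrary to maximality. Hence $T=\infty$. Lemma \ref{L1} gives $\bx\to\bx^*$ and
\[
v_i=\dot r_i+\rho_i\big(\dot\eta_i+(\dot\rho_i/\rho_i)\eta_i\big)\to0 .
\]
\end{IEEEproof}

\subsection{A nonsingular Nash equilibrium seeking strategy}

Suppose that $\kappa=0$. For each integer $k\ge2$, choose $\bs^k$ with
\begin{equation}\label{sk}
\bs^k\ge e^k\mathbf{1},\qquad\Phi_i(\bs^k)\le e^{-k}(s_i^k)^2,\quad i\in\bF,
\end{equation}
and put $M_k=\max_is_i^k$. Take a gain $h$, defined on the whole space, that satisfies \eqref{hprop} and
\begin{equation}\label{hfast}
\bar h(k-1)\ge e^{M_k},\qquad k\ge2 .
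\end{equation}
Such a gain exists because \eqref{hprop} only asks that $1/\bar h$ be nonincreasing, $2$-Lipschitz and at most one. One may therefore interpolate smoothly a sufficiently fast decreasing sequence, keeping $\bar h$ constant near zero. This choice depends on $\Phi$ alone.

\begin{Theorem}\label{T2}
Suppose that Assumptions \ref{A1}--\ref{A4} hold and $\kappa=0$. With \eqref{hfast} and any $\rho_0>0$, the strategy \eqref{ref}, \eqref{free}, \eqref{sens} is nonsingular. Every maximal solution is global, $\bx(t)\to\bx^*$, $\bv(t)\to0$, and $\mathbf{u}$ is bounded.
\end{Theorem}
\begin{IEEEproof}
The only restrictions on the domain are $\theta_i>0$ and $A_i>0$, so the strategy is nonsingular.

Suppose that \eqref{Lam} holds with $\Lambda=k$. The constants in Lemma \ref{L2} are polynomial in $k$, while $s_i^k\ge e^k$. For all large $k$, independently of $t_1$, we thus have $\|v_i(0)\|<s_i^k$ and
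\[
C\big(1+\sqrt{s_i^k}\big)+6\sqrt{\beta k\rho_0e^{-k}}\,s_i^k<s_i^k .
\]
The first-time argument of Theorem \ref{T1} gives $\bs(\bv)\le\bs^k$ on $[0,t_1]$. By Lemma \ref{L2}(a), the measured speeds are also at most $M_k$ for large $k$. Lemma \ref{L3} therefore applies with $\Lambda=NM_k^2$. It bounds all $G(\eta_i)$ and $G(\chi_i)$ by a fixed polynomial in $M_k$.

On the other hand, $\|z\|=k$ implies $G(z)\ge\bar h(k-1)\ge e^{M_k}$. Fix $k$ so large that $e^{M_k}$ exceeds that polynomial. Then there is no first time at which some $\|\eta_i\|$ or $\|\chi_i\|$ equals $k$. All the preceding bounds hold on $[0,T)$, and the last paragraph of the proof of Theorem \ref{T1} applies.
\end{IEEEproof}

\begin{Remark}
For $g_i=0$, Theorem \ref{T1} permits any $\rho_0$ and removes the strong monotonicity and the global Lipschitz bound assumed in \cite{YYY}. In exchange, it gives no convergence rate, whereas the filter in \cite{YYY} converges exponentially with constant gains. Our inputs are bounded, but the gains $1/\rho_i$ are not, and robustness to measurement noise is not claimed.
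\end{Remark}

\subsection{Necessity of velocity measurement}

Call a locally Lipschitz function $\bar\bv$ on $[0,T)$ an \emph{escape of duration $T$ and width $L$} if it is unbounded, $\bar\bv_{\bS}=0$, $\|\int_0^t\bar\bv\|\le L$ for all $t<T$, and, for almost every $t$ and all $i\in\bF$,
\begin{equation}\label{esc}
\|\bv-\bar\bv(t)\|\le1\ \Longrightarrow\ \|\dot{\bar v}_i(t)\|\le\Phi_i(\bs(\bv)).
\end{equation}
The following lemma adapts the obstruction of \cite{MPD}.

\begin{Lemma}\label{L4}
Fix any game, and let $B_i=I$ and $\gamma=0$.

(a) Suppose that there are escapes whose duration and width are both arbitrarily small. Then, for every strategy, some admissible force and initial condition leave the closed loop without a global solution.

(b) If there are escapes of a fixed width and arbitrarily small duration, the same holds for every nonsingular strategy.
\end{Lemma}
\begin{IEEEproof}
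Fix $\bx(0)$ and $\bv_{\bS}(0)=0$, which determine $\xi(0)$. There are $0<\delta\le\min\{1,\ell\}$ and $U\ge1$ such that $\|\mathcal{X}\|,\|\mathcal{U}\|\le U$ on the box
\[
\max\{t,\|\xi-\xi(0)\|,\|\bv_{\bS}\|\}\le\delta,\quad\|\bx-\bx(0)\|\le\ell .
\]
In case (b), $\ell$ can be taken as large as desired. In either case, we can choose an escape with $T\le\delta/(4U)$ and $L\le\ell/4$.

Set $\bv(0)=\bar\bv(0)$. For $i\in\bF$ and $t<T$, let $g_i$ be the projection of $\dot{\bar v}_i(t)$ onto the ball of radius $\Phi_i(\bs(\bv))$ about the origin. Otherwise, let $g_i=0$. Assumption \ref{A3} holds with $\gamma=0$.

Suppose that a solution exists on $[0,T]$. As long as it stays in the box and $\|\bv-\bar\bv\|\le\delta$, \eqref{esc} gives $g_i=\dot{\bar v}_i$. Hence $\bv-\bar\bv=\int_0^t\mathbf{u}$, and
\[
\|\bv-\bar\bv\|\le\tfrac\delta4,\quad\|\xi-\xi(0)\|\le\tfrac\delta4,\quad\|\bx-\bx(0)\|\le\tfrac\ell2 .
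\]
In particular, $\|\bv_{\bS}\|\le\delta/4$. By continuity, these bounds persist on $[0,T)$. Then $\bv$ is unbounded on $[0,T)$, a contradiction.
\end{IEEEproof}

\begin{Theorem}\label{T3}
Suppose that $n_i\ge2$ for all $i\in\bF$.

(a) Problem \ref{P1} is solvable if and only if $\kappa<\infty$.

(b) Restricted to data satisfying Assumption \ref{A4}, it is solvable by a nonsingular strategy if and only if $\kappa=0$.

The necessity statements hold for each fixed game, with $B_i=I$.
\end{Theorem}
\begin{IEEEproof}
Sufficiency is given by Theorems \ref{T1} and \ref{T2}. For necessity, take $R>0$ with $\kappa>20/R$. For every sufficiently large $m\ge1$, \eqref{kappa} shows that each $\bar\bs\ge2m\mathbf{1}$ has an index $i\in\bF$ with
\begin{equation}\label{select}
\Phi_i(\bar\bs/2)\ge5\bar s_i^2/R .
\end{equation}

We construct an escape in stages. Initially, every player in $\bF$ moves along a straight line at speed $2m$. At the beginning of a stage, let $\bar\bs$ be the vector of speeds and select an index $i$ satisfying \eqref{select}. If $i$ has not been selected before, it leaves its line for a tangent circle of radius $R$, on which it then remains. This is possible because $n_i\ge2$. During the stage, which lasts $R/\bar s_i$, its speed increases linearly from $\bar s_i$ to $2\bar s_i$. All other players keep their speeds on their lines or circles.

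The tangential acceleration of the selected player is $\bar s_i^2/R$, and its centripetal acceleration is at most $4\bar s_i^2/R$. By \eqref{select}, its acceleration is at most $\Phi_i(\bar\bs/2)$ until it is selected again. Speeds never decrease and are at least two. Hence any $\bv$ within distance one of a later value of $\bar\bv$ satisfies $\bs(\bv)\ge\bar\bs/2$. Players on lines do not accelerate, so \eqref{esc} holds.

The $l$th stage in which a given player is selected lasts $R/(2^lm)$. The infinitely many stages therefore take a total time $T\le NR/m$, and some speed is doubled infinitely often. Each player is displaced by at most $2mT+2R\le2(N+1)R$. We have obtained an escape of width $2\sqrt N(N+1)R$.

If $\kappa>0$, fix $R$, let $m\to\infty$ and apply Lemma \ref{L4}(b). If $\kappa=\infty$, then $R$ can also be taken arbitrarily small, and Lemma \ref{L4}(a) applies.
\end{IEEEproof}

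\subsection{Placement of velocity sensors}

Consider a directed \emph{coupling graph} on $\mathbb{N}$, with self-loops allowed. Each edge $j\to i$ carries an exponent $p_{ij}>0$. For a known $a>0$, replace \eqref{env} by
\begin{equation}\label{power}
\|g_i\|\le\gamma(\|\bx\|)+a\max_{j\to i}\|v_j\|^{p_{ij}},\qquad i\in\mathbb{N},
\end{equation}
where an empty maximum is zero. For every $\bS$, this implies \eqref{env} with a larger $\gamma$ and
\[
\Phi_i(\bs)=a\max_{j\to i,\ j\in\bF}s_j^{p_{ij}} .
\]
Conversely, the forces used in Lemma \ref{L4} satisfy \eqref{power}. The \emph{mean} of a simple directed cycle is the geometric mean of its exponents.

Scalar players cannot move on circles. A fast scalar player must stop and reverse to remain near its starting point, and the force that it supplies to its successor then vanishes. The next lemma shows that an intermittent force is enough. For a set, $|\cdot|$ denotes Lebesgue measure.

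\begin{Lemma}\label{L5}
Let $J$ be a compact interval, and let $E\subset J$ be measurable with $|E|\ge c|J|$, where $c>0$. Let $D>0$ and $0<\tau\le|J|$. There is a Lipschitz function $v:J\to\mathbb{R}$, vanishing at both ends of $J$, such that
\begin{itemize}
\item $|\dot v|\le D$ on $E$ and $\dot v=0$ outside $E$, almost everywhere;
\item $|\int_{\min J}^tv|\le D\tau^2$ for all $t\in J$;
\item $|v|\ge cD\tau/16$ on a set of measure at least $c|J|/4$.
\end{itemize}
\end{Lemma}
\begin{IEEEproof}
Divide $J$ into equal cells of length $\tau'\in[\tau/2,\tau]$. In a cell $K$, let $e_K=|E\cap K|$ and $e(t)=|E\cap K\cap(-\infty,t]|$. Set
\[
v(t)=\pm D\min\{e(t),e_K-e(t)\}.
\]
The first property is immediate. Each cell contributes a displacement of size at most $D\tau^2$. Choosing the sign opposite to that of the accumulated displacement gives the second property.

In each cell, $|v|\ge De_K/4$ on a set of measure at least $e_K/2$. The cells with $e_K\ge c\tau'/2$ contain a part of $E$ of measure at least $c|J|/2$. In these cells, $De_K/4\ge cD\tau/16$, which gives the third property.
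\end{IEEEproof}

\begin{Theorem}\label{T4}
Let the dimensions $n_i\ge1$ be arbitrary. Under \eqref{power}, Problem \ref{P1} is solvable if and only if every cycle of mean greater than two contains a player in $\bS$. In that case, the strategy of Theorem \ref{T1} succeeds whenever $36\beta a\rho_0<1$.
\end{Theorem}
\begin{IEEEproof}
\emph{Sufficiency.} Give each edge the weight $p_{ij}/2$. For $i\in\bF$, let $\alpha_i$ be the largest product of weights along a walk in $\bF$ ending at $i$, where the empty walk has product one. Cycles in $\bF$ have product at most one, so $1\le\alpha_i<\infty$. Moreover, $p_{ij}\alpha_j\le2\alpha_i$ on every edge in $\bF$. Taking $s_i=\lambda^{\alpha_i}$ with $\lambda\to\infty$ gives $\kappa\le a$, and Theorem \ref{T1} applies.

\emph{Necessity.} Let $i_0\to i_1\to\dots\to i_k=i_0$ be a simple cycle in $\bF$ of mean greater than two. Let $q_l$ be the exponent of $i_{l-1}\to i_l$, and put $\pi_l=\prod_{j=1}^l(q_j/2)$, with $\pi_0=1$. Then $\pi_k>1$. Restart the cycle at the last index in $\{0,\dots,k-1\}$ at which $\pi_l$ is minimal. After this relabeling, $\pi_l>1$ for all $1\le l\le k$. Hence, for a small $\nu>0$, the numbers
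\[
\sigma_0=1,\qquad\sigma_l=q_l\sigma_{l-1}/2-\nu
\]
satisfy $\sigma_l>1$ for $1\le l\le k$.

All motion will be along the first coordinate of each player, and players outside the cycle remain at rest. For large $s$, we construct a stage on an interval $J$ of length $s^{-1-\nu}$. In this stage, the speed of $i_0$ increases from $s$ to $2s$, while the other velocities vanish at both ends.

Put $E_0=J$ and $c_0=1$. Suppose that player $i_{l-1}$ has speed at least $c_{l-1}s^{\sigma_{l-1}}$ on a set $E_{l-1}$ of measure at least $4^{1-l}|J|$. Define
\[
D_l=a\big(c_{l-1}s^{\sigma_{l-1}}/2\big)^{q_l}=a_ls^{2\sigma_l+2\nu},
\]
where $a_l>0$ does not depend on $s$. For large $s$, we have $c_{l-1}s^{\sigma_{l-1}}\ge2$. An acceleration of $i_l$ that is bounded by $D_l$ and vanishes outside $E_{l-1}$ then satisfies \eqref{esc}.

For $l<k$, define the velocity of $i_l$ by Lemma \ref{L5}, with
\[
E=E_{l-1},\quad c=4^{1-l},\quad D=D_l,\quad\tau=s^{-\sigma_l-2\nu}\le|J| .
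\]
Its displacement is at most $a_ls^{-2\nu}$. Its speed is at least $c_ls^{\sigma_l}$, with $c_l=4^{1-l}a_l/16$, on a set $E_l$ of measure at least $4^{-l}|J|$. This continues the induction.

Finally, give $i_0$ the acceleration $s/|E_{k-1}|$ on $E_{k-1}$ and zero elsewhere. This is at most $4^{k-1}s^{2+\nu}$, which is below $D_k$ for large $s$. The speed of $i_0$ stays in $[s,2s]$, as required at the start of the induction. Its displacement is at most $2s^{-\nu}$.

Concatenate the stages for $s=s_0,2s_0,4s_0,\dots$. The result is an escape of duration $O(s_0^{-1-\nu})$ and width $O(s_0^{-\nu})$. Let $s_0\to\infty$ and apply Lemma \ref{L4}(a).
\end{IEEEproof}

\begin{Remark}
If all exponents equal three, the sufficient sets of sensors are exactly the feedback vertex sets of the coupling graph. Finding a smallest sufficient set is therefore NP-hard \cite{Karp}.
\end{Remark}

\begin{Remark}\label{Rcyc}
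Under \eqref{power}, $\kappa=0$ if all cycles in $\bF$ have mean below two. To see this, construct the $\alpha_i$ with slightly enlarged exponents. If the largest mean equals two, then $\kappa=a$. Indeed, $\kappa<a$ would give a vector with $s_i>s_j^{p_{ij}/2}$ on every edge in $\bF$. Composing these inequalities around a cycle of mean two yields $s_i>s_i$.
\end{Remark}

\section{Extensions to Games under Distributed Communication Networks}\label{sec:net}

Suppose now that player $i$ cannot obtain $\cP_i(\bx)$, but can evaluate $\cP_i$ at an estimate $\bz_i=(z_{ij})_{j\in\mathbb{N}}$. The $N\ge2$ players communicate over an undirected connected graph with adjacency matrix $[a_{ij}]$ and Laplacian $\mathcal{L}$. This graph need not be related to the coupling graph.

Using the leader-following estimator of \cite{YH} with an increasing gain, replace \eqref{ref} by $\rho_i=\rho_0(1+t)^{-2}$ and
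\begin{equation}\label{net}
\begin{aligned}
\dot r_i&=-\cP_i(\bz_i)-\epsilon(t)r_i,\\
\dot z_{ij}&=-(1+t)\Big(\sum_{k}a_{ik}(z_{ij}-z_{kj})+a_{ij}(z_{ij}-r_j)\Big),
\end{aligned}
\end{equation}
with $r_i(0)=x_i(0)$ and $z_{ij}(0)=0$. The laws \eqref{free} and \eqref{sens} are unchanged.

\begin{Theorem}\label{T5}
Restrict attention to games in which $\cP$ is globally Lipschitz, with an unknown constant. Then Theorems \ref{T1}--\ref{T4} remain true with \eqref{net} in place of \eqref{ref}.
\end{Theorem}
\begin{IEEEproof}
The necessity statements cover all strategies \eqref{strat} and hold for each game. The sufficiency proofs use \eqref{ref} only through Lemma \ref{L1}, the bound $\rho_i\le\rho_0$, and the boundedness of its states on finite intervals. It is therefore enough to show that $\bz$ and $\ddot\br$ are bounded, $\br\to\bx^*$ and $\dot\br\to0$.

System \eqref{net} does not involve the plant after initialization. It has linear growth, so its solution is global. Let $\tilde\bz=\bz-\mathbf{1}_N\otimes\br$. By connectivity, the matrices $\mathcal{L}+\mathrm{diag}(a_{1j},\dots,a_{Nj})$ are positive definite. If $\lambda>0$ is their smallest eigenvalue, then
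\begin{equation}\label{zt}
\tfrac d{dt}\|\tilde\bz\|\le-\lambda(1+t)\|\tilde\bz\|+\sqrt N\|\dot\br\| .
\end{equation}
Let $l$ be the Lipschitz constant of $\cP$, and let $\bq$ be as in Lemma \ref{L1}. Then
\[
\dot\br=-(\cP(\br)-\cP(\bq))-\epsilon(\br-\bq)+\Delta,\quad\|\Delta\|\le l\|\tilde\bz\| .
\]
In particular, $\|\dot\br\|\le(l+1)\|\br-\bq\|+l\|\tilde\bz\|$.

Consider $V=\frac12\|\br-\bq\|^2+\frac12\|\tilde\bz\|^2$. Monotonicity and Young's inequality give, for a constant $K$,
\[
\begin{aligned}
\dot V\le{}&-\tfrac\epsilon2\|\br-\bq\|^2+\tfrac14R_*^2\epsilon^3\\
&-\big(\lambda(1+t)-K-K/\epsilon\big)\|\tilde\bz\|^2 .
\end{aligned}
\]
Since $1/\epsilon=\sqrt{1+t}$, we obtain $\dot V\le-\epsilon V+R_*^2\epsilon^3/4$ for large $t$. Hence $V\to0$, $\br\to\bx^*$ and $\dot\br\to0$.

By \eqref{zt}, $Y=(1+t)\|\tilde\bz\|$ satisfies $\dot Y\le(1+t)(K'-\lambda Y)$ for a constant $K'$. Thus $Y$ is bounded. By \eqref{net}, so are $\dot\bz$ and $\ddot\br$.
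\end{IEEEproof}

\section{An Example}\label{sec:ex}

Consider three planar players with costs
\[
f_i(\bx)=x_i^T(x_{i+1}-x_{i-1})+\|x_i-x_o\|^4,
\]
where $x_o\in\mathbb{R}^2$ and indices are taken modulo three. The linear part of $\cP$ is skew-symmetric, so the game is strictly monotone. Its unique equilibrium is $x_1=x_2=x_3=x_o$. The map $\cP$ is neither strongly monotone nor globally Lipschitz.

Suppose first that $\|g_1\|\le\|v_3\|^q$, $\|g_2\|\le\|v_1\|$ and $\|g_3\|\le\|v_2\|$, with $q>0$. The only cycle has mean $q^{1/3}$. Theorems \ref{T3} and \ref{T4} and Remark \ref{Rcyc} give three cases.
\begin{itemize}
\item If $q<8$, a nonsingular strategy succeeds without any velocity sensor.
\item If $q=8$, no sensor is needed, but every successful strategy without sensors is singular.
\item If $q>8$, one sensor is necessary and sufficient, and it may be given to any player.
\end{itemize}

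The criterion also applies beyond power laws. Let $\bS=\emptyset$, $\Phi_1=e^{s_2}$, $\Phi_2=(\ln(1+s_1))^q$ and $\Phi_3=0$. If $\Phi_1/s_1^2$ is bounded, then $\ln s_1\ge s_2/2-O(1)$. The choice $s_1=s_2e^{s_2/2}$ attains this bound to leading order and makes $\Phi_1/s_1^2$ tend to zero. Hence $\kappa$ equals $0$, $1/4$ or $\infty$ according as $q<2$, $q=2$ or $q>2$. In spite of the exponential coupling, velocity sensors can be omitted exactly when $q\le2$.

\section{Conclusions}\label{sec:con}

For monotone games under Assumptions \ref{A1}--\ref{A3}, the need for velocity measurement is determined by the physical coupling among the players. When the unmeasured velocities have dimension at least two, it is decided by the number $\kappa$. For pairwise power-law bounds, it is decided in every dimension by the cycles of the coupling graph.

Two questions remain open. For scalar players and general $\Phi$, the condition $\kappa<\infty$ is proved here to be sufficient only. An exact condition may have to include an integral test of Nagumo type. In addition, all measurements have been assumed exact, and the accuracy attainable with noisy positions has not been determined.

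\end{document}
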